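# Conditions for offline reactivation and time-compressed replay in Bayes-optimal recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Resting neural circuits revisit waking activity patterns, often in sequences that run faster than behavior. Existing theory for task-optimized networks gives sufficient conditions for diffusive reactivation under greedy optimization, and obtains compression by adding momentum. We study networks that exactly minimize the error of tracking a constant-norm input in white Gaussian noise, and that are then driven by the noise alone. For arbitrary input statistics and every noise level $\sigma$, we bound the blur of the offline output above and below in terms of waking errors. As $\sigma\to0$, we obtain a necessary and sufficient condition for the output to return to the waking patterns: $M$ templates must approximate the input trajectory, to any fixed accuracy, with a failure probability that decays faster than every power of $M$. For finite irreducible Markov behavior with distinct patterns, low-noise offline activity visits every state on the timescale $\sigma^2\log^2(1/\sigma^2)$. Its limiting statistics do not depend on the rates of the allowed transitions. For Poisson steps along a one-way track with orthonormal place patterns, offline activity sweeps forward at an explicit speed, which exceeds the running speed at every noise level.

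## 1 Introduction

Spontaneous activity reproduces evoked patterns in visual cortex (Kenet et al., 2003) and stays on the waking manifold in the head direction system (Peyrache et al., 2015). In hippocampus and prefrontal cortex it also reproduces the order of experience, at several times the original speed (Lee & Wilson, 2002; Euston et al., 2007). These events are thought to support memory (Buzsáki, 1989). Their occurrence in such different circuits suggests a common cause.

Previous normative theory treats reactivation as Langevin sampling. Krishna et al. (2024) greedily minimize an upper bound on the loss of a noisy path integrator, and find dynamics that sample the waking distribution once input is removed. Their conditions are sufficient only, and they leave open the origin of sequential structure and the extension beyond change-based inputs. Casco-Rodriguez et al. (2026a,b) keep the greedy framework and obtain compressed replay by adding momentum to the dynamics. This leaves two questions. When does optimal performance force reactivation? Can it also produce ordered, compressed replay?

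A separate literature supplies tools for answering them. Bayesian trackers can be written as directed polymers (Kim & Lamacraft, 2024), and McCulloch & Nahum (2026) observe that a tracker of a random walk can localize at a false position when there is no signal. Gaussian free energies, suprema and transport costs have been bounded by information and estimation error (Chu & Raginsky, 2025; Liu, 2026; Zadik, 2026; arXiv:2612.49174). Our Theorem 1 belongs to that family of inequalities.

Here we address both questions for exactly optimal networks, of any size and architecture, whose input is a constant-norm pattern plus white noise. We characterize the input statistics for which reactivation occurs in the low-noise limit, without assuming that behavior is Markov or stationary (Theorem 2). For finite Markov behavior we identify the low-noise offline process and its timescale (Theorem 3). For translation-invariant navigation with Poisson steps, we prove that steps are replayed at an increased rate at every noise level, and we compute the speed on a track (Theorems 4 and 5).

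## 2 Mathematical Results

### 2.1 Setup and variables

An environmental state $s(t)$ evokes a pattern $x(t)=f(s(t))$ in a closed set $\mathcal M$ of unit vectors in $\mathbb R^N$. The trajectory $x$ has an arbitrary law $p$ on $L^2([0,T];\mathbb R^N)$. We write $|\cdot|$ for the Euclidean norm and $\|x\|^2=T^{-1}\int_0^T|x|^2dt$. The network receives

$$dy=x(t)\,dt+\sigma\,dW\quad\text{(waking)},\qquad dy=\sigma\,dW\quad\text{(quiescence)},$$

where $W$ is an independent standard Brownian motion. Put $S=T/\sigma^2$.

A network is any rule that computes an output $o(t)$ from the input up to time $t$. It is *optimal* if it minimizes the waking loss $\mathbb E\|x-o\|^2$, so that $o(t)=\mathbb E[x(t)\mid y_{[0,t]}]$ almost everywhere. Let $\mathcal L_q(\sigma)\in[0,1]$ be the minimal loss when trajectories have law $q$.

For example, let $s$ be a finite Markov chain with generator $(k_{ij})$, patterns $m_j=f(j)$ and positive initial probabilities. The optimum is attained by the recurrent network

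$$dr_j=\sigma^2\sum_i k_{ij}\,e^{(r_i-r_j)/\sigma^2}dt+m_j\cdot dy,\qquad o=\sum_j m_j\operatorname{softmax}_j(r/\sigma^2),\tag{1}$$

with $r_j(0)=\sigma^2\log\Pr(s(0)=j)$. This is the filter of Wonham (1965) in logarithmic coordinates. When the patterns are orthonormal, the noise in (1) is independent additive noise in each neuron.

Let $P_x$ be the law of the waking input given $x$, let $P_q=\int P_x\,q(dx)$, and let $P_0$ be the law of the quiescent input. By the Cameron–Martin formula,

$$\frac{dP_x}{dP_0}=\exp\Big(\sigma^{-2}\int_0^Tx\cdot dy-\frac S2\Big).$$

Thus $P_p$ and $P_0$ have the same null sets, and waking optimality determines the quiescent output. With $W_t(x)=\int_0^tx\cdot dW$, Bayes' rule shows that this output is

$$\tilde o(t)=\frac1{Z_t}\int x(t)\,e^{W_t(x)/\sigma}p(dx),\qquad Z_t=\int e^{W_t(x)/\sigma}p(dx).\tag{2}$$

We fix a jointly measurable version of $W_T(x)$ by expanding $x$ in a smooth orthonormal basis.

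We measure reactivation by the *offline blur*

$$\mathcal U(\sigma)=1-\mathbb E\|\tilde o\|^2 .$$

The output $\tilde o(t)$ is the mean of a distribution on $\mathcal M$ with variance $1-|\tilde o(t)|^2$. Hence

$$(1-|\tilde o(t)|)^2\le\operatorname{dist}(\tilde o(t),\mathcal M)^2\le1-|\tilde o(t)|^2 .$$

The blur therefore tends to zero exactly when the mean squared distance from the offline output to the waking patterns does.

We use four standard facts. The first two concern the optimal output $o$ for a law $q$.

- **(F1)** The mutual information between $x$ and $y$ is $I_q(\sigma)=\frac S2\mathcal L_q(\sigma)$ (Duncan, 1970).
- **(F2)** The innovation $\sigma^{-1}\big(y(t)-\int_0^to\big)$ is a standard Brownian motion (Liptser & Shiryaev, 2001).
- **(F3)** If $|F(W+\int_0^\cdot h)-F(W)|\le\ell\,(\int|h|^2)^{1/2}$ for all $h$, then $\log\mathbb Ee^{\zeta(F-\mathbb EF)}\le\zeta^2\ell^2/2$ for all real $\zeta$ (Ledoux, 2001).
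- **(F4)** The entropy inequality is $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$. In particular, $Q(A)\le(\mathrm{KL}(Q\|P)+\log2)/\log(1/P(A))$.

### 2.2 Deriving the upper and lower bounds

We first show that the blur is controlled by waking errors under perturbed statistics $q$, each penalized by its divergence from $p$.

**Theorem 1.** *For every law $p$ of unit-norm inputs, every $\sigma>0$, every $q\ll p$ and every $\lambda\in(0,1]$,*

$$\mathcal U(\sigma)\ge(2\lambda-\lambda^2)\,\mathcal L_q(\sigma/\lambda)-\frac2S\mathrm{KL}(q\|p).\tag{3}$$

*Conversely,*

$$\mathcal U(\sigma)\le\sup_{q\ll p}\Big\{2\sqrt{\mathcal L_q(\sigma)}-\mathcal L_q(\sigma)-\frac2S\mathrm{KL}(q\|p)\Big\}.\tag{4}$$

*In particular, with $\mathcal L_*=\sup_{q\ll p}\mathcal L_q(\sigma)$,*

$$\mathcal L_p(\sigma)\le\mathcal U(\sigma)\le2\sqrt{\mathcal L_*}-\mathcal L_*.\tag{5}$$

*Proof.* Since $|x(t)|=1$, Itô's formula gives $dZ_t=Z_t(\sigma^{-1}\tilde o\cdot dW+\frac12\sigma^{-2}dt)$. Therefore

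$$\mathbb E\log Z_T=\tfrac S2\,\mathcal U.\tag{6}$$

This is the relation between free energy and overlap familiar for polymers (Carmona & Hu, 2002).

*Lower bound.* Run the waking task with $x\sim q$ and noise $\sigma'=\sigma/\lambda$. Let $o$ be its optimal output, $q_y$ the posterior over trajectories, and $V$ the innovation. By (F2), we may evaluate (6) with $V$ in place of $W$. Applying (F4) to $q_y$ and $p$, and averaging over $y$, gives

$$\tfrac S2\,\mathcal U\ge\sigma^{-1}\mathbb E\,V_T(x)-\mathbb E\,\mathrm{KL}(q_y\|p).$$

The first term is $(\sigma\sigma')^{-1}\mathbb E\int x\cdot(x-o)\,dt=\lambda S\mathcal L_q(\sigma')$. By (F1), the second is

$$I_q(\sigma')+\mathrm{KL}(q\|p)=\tfrac12\lambda^2S\mathcal L_q(\sigma')+\mathrm{KL}(q\|p).$$

This proves (3).

*Upper bound.* Regard $F=\log Z_T$ as a function of $y/\sigma$, so that $dP_p/dP_0=e^{F-S/2}$. Draw $y\sim P_0$, and then draw $x$ from the posterior for the prior $p$. Let $q$ be the resulting law of $x$, and $Q_x$ the law of $y$ given $x$.

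This joint law has density $e^{S/2-F}$ relative to the waking joint law. By (6) and the chain rule for relative entropy,

$$\tfrac S2(1-\mathcal U)=\mathrm{KL}(q\|p)+K,\qquad K=\int\mathrm{KL}(Q_x\|P_x)\,q(dx).\tag{7}$$

We estimate $\Gamma=\mathbb E_{P_q}F-\mathbb E_{P_0}F$ in two ways. The first is a transport–entropy estimate in the manner of Marton (1986). Under each $P_x$, the function $F$ satisfies (F3) with $\ell=\sqrt S$. Applying (F4) to $-\zeta F$ and optimizing over $\zeta>0$ gives

$$\mathbb E_{P_x}F-\mathbb E_{Q_x}F\le\sqrt{2S\,\mathrm{KL}(Q_x\|P_x)}.$$

Since $\int Q_x\,q(dx)=P_0$, averaging yields $\Gamma\le\sqrt{2SK}$.

For the second estimate, use $\mathrm{KL}(P_q\|P_0)=S/2-I_q$ and data processing:

$$\mathbb E_{P_q}F=\tfrac S2+\mathrm{KL}(P_q\|P_0)-\mathrm{KL}(P_q\|P_p)\ge S-\tfrac S2\mathcal L_q-\mathrm{KL}(q\|p).$$

By (6) and (7), it follows that $\Gamma\ge\frac S2(1-\mathcal L_q)+K$.

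Together the two estimates give $(1-\sqrt{2K/S})^2\le\mathcal L_q$, and so $2K/S\ge(1-\sqrt{\mathcal L_q})^2$. Substituting in (7) proves (4). For (5), take $q=p$ and $\lambda=1$ in (3), and drop the penalty in (4). ∎

Suppose that some causal estimator has root mean squared error at most $a\le1$ on every possible trajectory. Then (5) bounds the blur of the optimal network by $2a-a^2$, whatever the dimension or duration of the task.

This bound is sharp. Let $p$ be uniform on $M$ orthonormal trajectories with $\log M=a^2S/2$, as in the random energy model (Derrida, 1981). Then $\mathcal L_*\le a^2$ by (F1). Keeping only the largest term of $Z_T$ gives, as $M\to\infty$,

$$\mathbb E\log Z_T\ge(1-o(1))\sqrt{2S\log M}-\log M.$$

By (6), $\mathcal U\ge2a-a^2-o(1)$.

### 2.3 Emergent offline reactivation

We can now give a criterion that refers only to the statistics of experience. Let

$$\eta_\varepsilon(M)=\inf_{c_1,\dots,c_M\in L^2}\;p\Big(\min_i\|x-c_i\|>\varepsilon\Big)$$

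be the probability that a trajectory is missed by the best $M$ templates.

**Theorem 2.** *Fix $T$ and any law $p$ of unit-norm inputs. The waking loss $\mathcal L_p(\sigma)$ tends to zero as $\sigma\to0$, and the following are equivalent.*

1. *Optimal networks reactivate: $\mathcal U(\sigma)\to0$ as $\sigma\to0$.*
2. *The task is robustly solvable: for every $C>0$, $\sup\{\mathcal L_q(\sigma):\mathrm{KL}(q\|p)\le CS\}\to0$ as $\sigma\to0$.*
3. *For all $\varepsilon,\alpha>0$, $M^\alpha\eta_\varepsilon(M)\to0$ as $M\to\infty$.*

*Proof.* Projecting templates onto the unit ball brings them no farther from any trajectory, so assume $\|c_i\|\le1$. Let $c(x)$ be the nearest template and let $A=\{\|x-c(x)\|>\varepsilon\}$. Conditioning on $c(x)$ gives

$$I_q\le\log M+\mathbb E_q\mathrm{KL}(P_x\|P_{c(x)})=\log M+\tfrac S2\mathbb E_q\|x-c(x)\|^2.$$

By (F1),

$$\mathcal L_q(\sigma)\le\frac{2\log M}S+\varepsilon^2+4q(A).\tag{8}$$

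Since $L^2$ is separable, $\eta_\varepsilon(M)\to0$. Thus (8) proves that $\mathcal L_p(\sigma)\to0$.

*3 implies 2.* Take $M=\lfloor e^{\varepsilon S}\rfloor$ and templates with $p(A)\le\eta_\varepsilon(M)+e^{-M}$. Then $S^{-1}\log(1/p(A))\to\infty$. By (F4), $q(A)\to0$ uniformly over $\mathrm{KL}(q\|p)\le CS$. The right side of (8) tends to $2\varepsilon+\varepsilon^2$, and $\varepsilon$ is arbitrary.

*2 implies 1.* The expression in braces in (4) is negative when $\mathrm{KL}(q\|p)>S/2$. Apply condition 2 with $C=1/2$ to the remaining $q$.

*1 implies 3.* Suppose that condition 3 fails. Then there are $\varepsilon,\alpha>0$ such that $\eta_\varepsilon(M)\ge M^{-\alpha}$ for arbitrarily large $M$.

For such an $M$, repeatedly delete a closed $\varepsilon$-ball that holds more than a fraction $M^{-1/2}$ of the remaining probability. After $M$ deletions, at most $e^{-\sqrt M}<M^{-\alpha}$ would remain, which is impossible. The procedure therefore stops earlier, leaving a set of probability at least $M^{-\alpha}$. Let $q$ be $p$ conditioned on this set. Then $\mathrm{KL}(q\|p)\le\alpha\log M$, and every $\varepsilon$-ball has $q$-probability at most $M^{-1/2}$.

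Choose $\sigma'$ with $T/\sigma'^2=\frac14\log M$, so that $I_q(\sigma')\le\frac18\log M$. Let $o$ be the optimal output for $q$ at this noise level. If $x$ and $y$ were independent, the event $\|x-o\|\le\varepsilon$ would have probability at most $M^{-1/2}$. By (F4), its true probability is at most $\frac14+2\log2/\log M$. Hence $\mathcal L_q(\sigma')\ge\varepsilon^2/2$ for large $M$.

Now (3), applied at $\sigma=\lambda\sigma'$, gives

$$\mathcal U(\lambda\sigma')\ge\lambda\varepsilon^2/2-8\alpha\lambda^2 .$$

For a small fixed $\lambda$ this is a positive constant, while $\sigma'\to0$ as $M\to\infty$. So condition 1 fails. ∎

Three examples show what the criterion separates.

- **Bounded speed.** If $|\dot x|$ is uniformly bounded, the trajectories form a precompact set. Then $\eta_\varepsilon(M)=0$ for large $M$, and optimal networks reactivate.
- **Finite Markov chains.** A path with at most $n$ jumps is within $\varepsilon$ of a path that is constant on each of $\lceil4n/\varepsilon^2\rceil$ equal bins. This requires $e^{O(n)}$ templates, while more than $n$ jumps occur with probability at most $e^{-(1-o(1))n\log n}$. Optimal networks again reactivate.
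- **Zipf-distributed episodes.** Give the $i$-th of infinitely many orthonormal trajectories, such as the Rademacher functions, probability proportional to $i^{-z}$ with $z>1$. Then $\eta_{1/2}(M)$ has order $M^{1-z}$. The waking loss vanishes as $\sigma\to0$, but the blur does not.

### 2.4 Emergent temporal compression

A small blur does not by itself imply that the output moves. We next determine its motion for Markov behavior. Equation (2) does not depend on $T$, so we use it for all $t\ge0$. For $\sigma<1$, put

$$\Lambda=\log(1/\sigma^2),\qquad\delta=\sigma^2\Lambda^2,\qquad B(t)=\delta^{-1/2}W(\delta t),$$

and extend $B$ to a two-sided standard Brownian motion. This logarithmic scaling is known for homogeneous polymers on $\mathbb Z^d$ (Cranston et al., 2002; Comets & Cranston, 2013). The next result identifies the output process itself, for any finite irreducible chain.

**Theorem 3.** *Let $s$ be an irreducible Markov chain on $J\ge2$ states, with distinct unit patterns $m_j$ and any initial law. There is a stationary state-valued process $\xi$, determined by $B$, the patterns and the set of allowed transitions, such that*

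$$\lim_{\sigma\to0}\ \limsup_{t\to\infty}\ \mathbb E\,\big|\tilde o(\delta t)-m_{\xi(t)}\big|=0 .$$

*The process $\xi$ occupies every state with positive probability. It is almost surely constant near any fixed time, and its correlations decay exponentially.*

*Proof.* A *route* on $[u,t]$ consists of states $i_0,\dots,i_n$ joined by allowed transitions, and times $u=t_0\le\dots\le t_{n+1}=t$. Its *score* is

$$\sum_{l=0}^nm_{i_l}\cdot\big(B(t_{l+1})-B(t_l)\big)-n .$$

By uniform continuity of $B$, only a bounded number of the summands can exceed $1/2$. The score is thus at most $C-n/2$, where $C$ depends on $B$ and the interval. So the maximal score $D_{u,t}(i,j)$ over routes from $i$ to $j$ is attained. It is continuous in $t$, and for $u<w<t$,

$$D_{u,t}(i,j)=\max_l\{D_{u,w}(i,l)+D_{w,t}(l,j)\}.\tag{9}$$

*Step 1: the limit on a finite window.* The unnormalized posterior is propagated from time $\delta u$ to time $\delta t$ by the matrix

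$$Z_{u,t}(i,j)=\mathbb E_s\Big[e^{\sigma^{-1}\int_{\delta u}^{\delta t}m_s\cdot dW}\,\mathbf 1_{s(\delta t)=j}\;\Big|\;s(\delta u)=i\Big],$$

where $\mathbb E_s$ averages over behavior only. Expand it over state sequences, using $\sqrt\delta/\sigma=\Lambda$ and $\delta=\Lambda^2e^{-\Lambda}$. A sequence with $n$ jumps contributes

$$e^{O(\delta)}\,\Lambda^{2n}\prod_{l=1}^nk_{i_{l-1}i_l}\int e^{\Lambda\cdot\text{score}}\,dt_1\cdots dt_n .$$

Sequences with more than $n_0$ jumps contribute at most $\sum_{n>n_0}(C'\Lambda^2)^ne^{\Lambda(C-n/2)}$, which is negligible for large $n_0$. Laplace's method applies to the finitely many others. For every continuous path $B$ we obtain

$$\Lambda^{-1}\log Z_{u,t}(i,j)\to D_{u,t}(i,j)\qquad(\sigma\to0).\tag{10}$$

*Step 2: there are no ties.* Fix $u<t$, and let $D^*(B)=\max_{i,j}D_{u,t}(i,j)$. For a rational $w\in(u,t)$ and a coordinate vector $e$, the function $\zeta\mapsto D^*(B+\zeta(\cdot-w)_+e)$ is convex. It is therefore differentiable at almost every $\zeta$. By Fubini's theorem and the Cameron–Martin theorem, it is almost surely differentiable at $0$.

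The derivative equals $e\cdot\int_w^tm_\gamma$ for every maximizing route $\gamma$. Hence all maximizers share these integrals. No maximizer jumps at time $t$, because deleting that jump would raise its score. Taking $w$ close to $t$ shows that all maximizers end at the same state.

*Step 3: the past is forgotten.* Fix a state $g$. Let $\Delta=\min_{i\ne g}(1-m_i\cdot m_g)>0$ and $H=(4J+2)/\Delta$. The event

$$E_g=\Big\{\sup_{0\le t\le1}|B(t)-B(0)-Ht\,m_g|\le\tfrac1{20}\Big\}$$

has probability $\rho_g>0$. On this event, consider a subinterval of $[0,1]$ of length $h$.

- A route that makes $n$ jumps and spends time $\tau$ away from $g$ scores at most $Hh-H\Delta\tau-0.9n+0.1$.
- Staying at $g$ scores at least $Hh-0.1$.
- Between any two endpoints, moving instantly to $g$ and leaving at the last instant scores at least $Hh-0.1-2J$.

Restrictions of an optimal route are optimal. By the first and third bounds, an optimal route on $[0,1]$ visits $g$ in both halves of the interval. By the first and second, it stays at $g$ between visits. Therefore

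$$D_{0,1}(i,j)=D_{0,1/2}(i,g)+D_{1/2,1}(g,j).$$

The first two bounds also show that the last term is maximal only at $j=g$.

*Step 4: conclusion.* Divide $[t-R,t]$ into $R$ unit blocks. With probability $1-(1-\rho_g)^R$, a translate of $E_g$ occurs in some block, with midpoint $w$ say. Then (9) gives, for all $u\le t-R$,

$$D_{u,t}(i,j)=D_{u,w}(i,g)+D_{w,t}(g,j).\tag{11}$$

Hence $\xi(t)=\lim_{u\to-\infty}\arg\max_j\max_iD_{u,t}(i,j)$ exists and is stationary. By Step 2, it is almost surely the unique maximizer of $D_{w,t}(g,\cdot)$. By continuity, $\xi$ is constant near $t$.

Step 3 gives $\Pr(\xi(t)=g)\ge\rho_g$ for each $g$. Outside an event of probability $(1-\rho_g)^R$, the value $\xi(t)$ equals a function of the increments of $B$ on $[t-R,t]$. This gives exponential decay of correlations.

Finally, let $t\ge R$ and let $\pi$ be the posterior at time $\delta(t-R)$. The posterior at time $\delta t$ is proportional to $\sum_i\pi_iZ_{t-R,t}(i,j)$. When (11) holds, (10) shows that this is proportional to $\exp\{\Lambda(D_{w,t}(g,j)+o(1))\}$, uniformly in $\pi$. It thus concentrates on $\xi(t)$. The law of the increments in the window does not depend on $t$, so

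$$\limsup_{\sigma\to0}\ \sup_{t\ge R}\ \mathbb E|\tilde o(\delta t)-m_{\xi(t)}|\le2(1-\rho_g)^R .$$

Let $R\to\infty$. ∎

Behavior changes on a fixed timescale, whereas offline activity changes on the timescale $\delta\to0$. The theorem also shows that offline occupancy generally differs from waking occupancy. Rescaling the exit rates can produce any positive waking distribution, and it leaves $\xi$ unchanged.

## 3 Results for Navigation Tasks

We now study the order and speed of replay at a fixed noise level. Only Bayes' rule and (F3) are needed from Section 2, so patterns may lie in $\ell^2$, with independent noise in each coordinate.

**Position and Heading Estimation.** Let

$$s(t)=vt+A\,B'(t)+\sum_ja_jN_j(t)\in\mathbb R^d,$$

where $B'$ is a Brownian motion, $A$ is a matrix, and the $N_j$ are finitely many Poisson processes with rates $k_j>0$, all independent. Let $f$ be a continuous unit-norm tuning function such that $f(s)\cdot f(s')$ depends only on $s-s'$. For periodic $f$, the variable $s$ is cumulative rotation.

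As in (2), the optimal readout of $s(T)$ during quiescence is its mean $\tilde s(T)$ under the weights $e^{W_T(f(s))/\sigma}$. Let $\tilde k_jT$ be the expectation of the corresponding weighted mean of $N_j(T)$.

**Theorem 4.** *In this task, suppose that $f(a_j)\ne f(0)$ for each $j$. Then for all $\sigma,T>0$,*

$$\mathbb E\,\tilde s(T)=\Big(v+\sum_j\tilde k_ja_j\Big)T,\qquad\tilde k_j>k_j\ \text{ for every }j .$$

*In particular, if $d=1$ and there are steps, all of them forward, then $\mathbb E\,\tilde s(T)>\mathbb E\,s(T)$.*

*Proof.* We combine shift invariance with Jensen's inequality, as Junk (2020) does to compare partition functions. For a deterministic path $g$, let $Z[g]=\mathbb E_s\,e^{W_T(f(s+g))/\sigma}$. The covariance of the Gaussian field $s\mapsto W_T(f(s+g))$ does not depend on $g$, so neither does the law of $Z[g]$. All positive and negative moments of $Z[g]$ are finite, by Jensen's inequality.

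Put $g_t=a_j\mathbf 1_{[t,T]}$. Mecke's formula for Poisson processes gives

$$\mathbb E_s\big[N_j(T)\,e^{W_T(f(s))/\sigma}\big]=k_j\int_0^TZ[g_t]\,dt.$$

Therefore

$$\frac{\tilde k_j}{k_j}=\frac1T\int_0^T\mathbb E\frac{Z[g_t]}{Z[0]}\,dt\ge\frac1T\int_0^Te^{\mathbb E\log Z[g_t]-\mathbb E\log Z[0]}\,dt=1 .$$

Equality would force $Z[g_t]=Z[0]$ almost surely, for almost every $t$. Multiply by $W_T(h)$ for an arbitrary deterministic $h$ and take expectations. This gives $\mathbb Ef(s(u)+a_j)=\mathbb Ef(s(u))$ for almost every $u>t$. Letting $t,u\to0$ yields $f(a_j)=f(0)$, a contradiction.

For the Brownian part, the Cameron–Martin formula and shift invariance give

$$\mathbb E\log\mathbb E_s\,e^{\zeta\cdot B'(T)+W_T(f(s))/\sigma}=|\zeta|^2T/2+\mathbb E\log Z[0].$$

Convexity allows differentiation under the expectation at $\zeta=0$. The weighted mean of $B'(T)$ thus has expectation zero. ∎

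**Position Estimation on a Track.** Let the animal start at site $0$ and step from site $n$ to site $n+1$ at rate $k$, with orthonormal place patterns. Let $\tilde\pi_t(n)$ be the component of $\tilde o(t)$ along the pattern of site $n$. These components form a probability distribution over sites. Write $\psi$ for the digamma function.

**Theorem 5.** *In this task, fix any $\sigma>0$ and let $\theta>0$ solve $\psi(\theta)=\log(k\sigma^2)$. Put*

$$\tilde v=\frac1{\sigma^2\psi'(\theta)} .$$

*For every $\varepsilon>0$, $\sum_{|n-\tilde vt|\le\varepsilon t}\tilde\pi_t(n)\to1$ in probability as $t\to\infty$. The compression factor $\tilde v/k$ exceeds $1$ and increases as $\sigma$ decreases. As $\sigma\to0$, $\tilde v\sim1/\delta$.*

*Proof.* For independent Brownian motions $B_0,B_1,\dots$, define the partition function of O'Connell & Yor (2001),

$$z(n,u)=\int_{0=t_0<t_1<\dots<t_{n+1}=u}\exp\Big(\sum_{l=0}^n\big(B_l(t_{l+1})-B_l(t_l)\big)\Big)\,dt_1\cdots dt_n .$$

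Put $\kappa=k\sigma^2$ and $u=t/\sigma^2$. By (2) and Brownian scaling, $\tilde\pi_t(n)$ is proportional to $\kappa^nz(n,u)$. We use the theorem of Moriarty & O'Connell (2007), which after Brownian scaling gives, for every $\tau>0$,

$$n^{-1}\log z(n-1,n\tau)\to\inf_{\vartheta>0}\{\vartheta\tau-\psi(\vartheta)\}\quad\text{in probability}.\tag{12}$$

The function $\log z(n,u)$ satisfies (F3) with $\ell=\sqrt u$, so the means in (12) converge too.

Let $a(n,u)=\mathbb E\log(\kappa^nz(n,u))$. Restricting paths to pass through site $n$ at time $u$ gives

$$a(n+n',u+u')\ge a(n,u)+a(n',u').$$

Since $a(0,u)=0$, the function $a$ is nondecreasing in $u$. By (12) and continuity of its limit in $\tau$, whenever $u\to\infty$ and $n/u\to\nu>0$,

$$\frac{a(n,u)}u\to G(\nu)=\inf_{\vartheta>0}\big\{\vartheta+\nu\,(\log\kappa-\psi(\vartheta))\big\}.$$

Superadditivity then gives $a(n,u)\le uG(n/u)$ for all $n$ and $u$, where $G(0)=0$.

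Choosing $\vartheta=\theta$ shows that $G\le\theta$. The expression in braces is convex in $\vartheta$, so equality holds exactly at $\nu_*=1/\psi'(\theta)$. Since $G$ is concave, there is $c>0$ such that

$$G(\nu)\le\theta-3c(1+\nu)\qquad\text{whenever }|\nu-\nu_*|>\varepsilon\sigma^2.$$

By (F3), $\log(\kappa^nz(n,u))$ exceeds its mean by $c(u+n)$ with probability at most $e^{-c^2(u+n)/2}$. The sum of these probabilities over $n$ tends to zero. So, with probability tending to one, the sites with $|n-\tilde vt|>\varepsilon t$ have total weight $O(e^{(\theta-2c)u})$, while site $\lfloor\nu_*u\rfloor$ has weight at least $e^{(\theta-c)u}$. This proves the first claim.

Next, $k/\tilde v=\psi'(\theta)e^{\psi(\theta)}$. This tends to $1$ as $\theta\to\infty$, and its derivative is $\chi e^\psi$ with $\chi=(\psi')^2+\psi''$. We recall the classical proof that $\chi>0$. The recurrence for $\psi$ gives

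$$\chi(\theta)-\chi(\theta+1)=\frac2{\theta^2}\Big(\psi'(\theta)-\frac1\theta-\frac1{2\theta^2}\Big).$$

The right side is positive by the trapezoid rule applied to $\psi'(\theta)=\sum_{l\ge0}(\theta+l)^{-2}$, and $\chi$ vanishes at infinity. Hence $\chi>0$, so $k/\tilde v$ is less than $1$ and increases with $\sigma$.

As $\theta\to0$, we have $\psi(\theta)\sim-1/\theta$ and $\psi'(\theta)\sim1/\theta^2$. This gives $\tilde v\sim1/\delta$. ∎

Distant sites are therefore reactivated in the order in which the animal visits them, although local reversals are not excluded. The compression factor depends only on $k\sigma^2$, the inverse signal-to-noise ratio accumulated in one place field. The values $k\sigma^2\approx0.14$, $0.005$ and $0.0018$ give factors of about $1.4$, $7.5$ and $15$.

## 4 Discussion

For optimal trackers of constant-norm inputs, we have characterized when low-noise offline activity returns to waking patterns. In the Markov tasks considered, optimality also produces temporal compression. The mechanism is that the network interprets its noise as experience, and a history with more transitions has more freedom to fit that noise.

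This account can be distinguished from the Langevin theory of Krishna et al. (2024), which concerns a different task with raw velocity inputs. There, the speed of reactivation is proportional to $\sigma^2$ and waking occupancy is preserved. In Theorem 3, more precise circuits reactivate faster, and occupancy becomes independent of how often each transition was experienced. The latter is qualitatively consistent with evidence that replay does not simply follow the frequency of experience (Gupta et al., 2010). No particular increase of noise during sleep is needed: multiplying the quiescent variance by $c$ in network (1) only replaces $\sigma$ by $\sigma/\sqrt c$ in (2).

Our results have several limitations.

- **Exact optimality.** Pure noise is an atypical waking input, so we make no claim about networks whose loss is only close to optimal.
- **Source of noise.** The noise must enter together with the input, as it does in (1).
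- **Constant norm.** This assumption matters. For a linear filter, which is optimal for centered Gaussian inputs, the offline output is the noise component of the waking error. An accurate linear filter therefore falls silent.
- **Scope of the dynamical results.** The behaviors in Theorems 3–5 allow arbitrarily fast runs with small probability. We do not address reverse replay.
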